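# Model Selection Without a Likelihood for Generalized Additive Models With Cluster-Level Confounding

Claude

*Autonomous unpublished manuscript*

We study a generalized additive model in which each cluster carries an unobserved effect that may depend on the covariates in any way. Only conditional means are specified. We assume bounded responses and cluster effects, continuous covariates that vary within clusters, and polynomially many candidate covariates. A bounded number of components are relevant, each has $r\ge2$ derivatives, and two of them have norms bounded away from zero. Suppose that the inverse link is an analytic distribution function, as for the logit and probit. With $n$ clusters of fixed size $m\ge2$, the minimax rate for the additive predictor, up to scale, is $\{n(\log n)^{m-2}\}^{-r/(3r+1)}$. Up to logarithmic factors, the smallest component that can be selected reliably has norm $n^{-r/(3r+1)}$ if $m=2$, and $n^{-2r/(6r+1)}$ if $m\ge3$. Among analytic inverse links, the usual rate $n^{-r/(2r+1)}$ is attainable at some fixed cluster size exactly for the exponential polynomials. For the logit, the usual exponent returns when $m$ passes the order $\log n$. The procedures use exhaustive search.

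KEY WORDS: Correlated binary data; Divided difference; Fixed effect; Minimax rate; Model selection; Nonparametric function.

## 1. INTRODUCTION

A joint distribution for correlated discrete responses is hard to specify, so it is attractive to select variables from a model for the means alone. Xue, Qu, and Zhou (2010) developed such a method for generalized additive models, with consistent selection and the rate $n^{-r/(2r+1)}$ of Stone (1985). Wang et al. (2014) extended it to partially linear models of diverging dimension. These results suggest that doing without a likelihood costs nothing in rate.

That conclusion requires a correct model for the differences between clusters. In the periodontal study of Xue, Qu, and Zhou (2010), six of the eight covariates describe the patient at entry, and two count treatments in each year. A patient's unrecorded dental health may drive both treatment and tooth loss. A treatment variable can then predict the response without affecting it. Recent rate theory for repeated measurements (Yan, Yao, and Zhou 2023; Li 2026) does not cover this situation, because its subject effects are independent of the covariates.

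Comparisons within a cluster are the classical remedy. For conditionally independent logistic responses, conditioning on the cluster total removes the cluster effect (Chamberlain 1980). This uses the likelihood. Without one, exact elimination is available for the identity and log links (Wooldridge 1999; Goetgeluk and Vansteelandt 2008).

For binary responses with serial dependence, Manski (1987) identified a linear predictor up to scale from the ordering of pairs. His estimator has a cube-root rate (Kim and Pollard 1990; Seo and Otsu 2018), and Mukherjee, Banerjee, and Ritov (2021) studied the cross-sectional linear problem in growing dimension. With independent errors, Chamberlain (2010) showed that the logit is exceptional for two observations per cluster. Davezies, D'Haultfœuille, and Mugnier (2023) found further exceptional links for three or more.

We determine what the means alone permit in the additive model, under the conditions of Section 2.

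1. For analytic distribution links we obtain the minimax estimation rate up to constants. Its exponent is $r/(3r+1)$ at every fixed cluster size. Each observation beyond the second multiplies the effective number of clusters by $\log n$.
2. For these links, selection from pairs is as hard as estimation, up to logarithms. A third observation improves the selection boundary by a power of $n$, and any further fixed number gains at most logarithms.
3. We characterize the analytic links for which a fixed cluster size can give the usual rate.
4. For the logit, we locate the change between the two exponents at cluster sizes of order $\log n$.

Several tools are borrowed. Our contrasts are a form of approximate functional differencing (Bonhomme 2012; Dhaene and Weidner 2023). Estimation by pairwise tests is due to Le Cam (1973) and Birgé (1983). Identification from two additive components appears in work on unknown links (Horowitz 2001; Horowitz and Mammen 2007). Changing the law of the cluster effect to conceal a parameter follows Chamberlain (2010), and the random-sign lower bounds follow Ingster and Suslina (2003). Juditsky and Nemirovski (2002) found that testing can be nearly as hard as estimation under shape constraints.

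Section 2 gives the model, Section 3 the methods and theorems, and Section 4 their limitations. The Appendix contains the proofs.

## 2. AN ADDITIVE MODEL WITH UNRESTRICTED CLUSTER EFFECTS

The clusters $(\mathbf Y_i,\mathbf X_i,U_i)$, $i=1,\dots,n$, are iid. Each has $m\ge2$ responses $Y_{ij}\in[0,1]$, covariates $\mathbf X_{ij}\in[0,1]^d$, and an unobserved effect $U_i\in[-A,A]$, where $A>0$. We assume

$$E(Y_{ij}\mid \mathbf X_i,U_i)=\mu\{U_i+\eta(\mathbf X_{ij})\},\qquad \eta(\mathbf x)=\sum_{l=1}^d\alpha_l(x^{(l)}),\qquad \int_0^1\alpha_l=0. \tag{1}$$

The law of $U_i$ given $\mathbf X_i$ is arbitrary, and so is the dependence among the responses given $(\mathbf X_i,U_i)$. The effect $U_i$ absorbs the intercept and all cluster-level variables.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L_2$ norm and inner product, and put $S(\eta)=\{l:\alpha_l\ne0\}$. Fix integers $s\ge3$ and $r\ge2$, and constants $\kappa>0$, $L\ge5\kappa$, and $0<c_1\le1\le c_2$. Let $d\ge3$.

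(C1) For every set of at most $3s$ covariates, the conditional density of their values at observation $j$, given their earlier values in the cluster, lies in $[c_1,c_2]$.

(C2) The predictor belongs to the class $\mathcal F$ in which $|S(\eta)|\le s$, each $\alpha_l$ and its first $r$ derivatives are bounded by $L$, and at least two components have norm at least $\kappa$.

(C3) The inverse link $\mu$ is real analytic on $\mathbb R$. On $[-A-sL,A+sL]$ it satisfies $\mu'>0$ and $0<\mu<1$.

We call $\mu$ a *distribution link* if it is also a distribution function. The logit, probit, complementary log-log, and Cauchy links qualify. For such links the scale of $\eta$ need not be identified (see the remark after Lemma 3). Our target is therefore $\bar\eta=\eta/\|\eta\|$, which determines $S(\eta)$.

Let $\rho_n^{\rm est}$ be the infimum of those $\rho$ for which some estimator satisfies $P(\|\hat f-\bar\eta\|>\rho)\le1/4$ throughout the model. Let $\rho_n^{\rm sel}$ be the infimum of those $\rho$ for which some selector satisfies $P\{\hat S\ne S(\eta)\}\le1/4$ whenever all nonzero components of $\bar\eta$ have norm at least $\rho$.

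All our upper bounds hold with error probability tending to 0 uniformly. All our lower bounds use binary responses and independent uniform covariates.

## 3. METHODOLOGY AND THEORY

### 3.1 An Initial Estimator

Fix scales $\sigma',\sigma''\in[\kappa,sL]$ and a vector $\mathbf t\in\mathbb R^m$. An affine function

$$\Psi(\mathbf z)=z_1-z_2+b_0+\sum_{j=1}^m b_jz_j$$

is a *$(\theta,\gamma)$-contrast at $\mathbf t$* if $|t_1-t_2|\le\theta$, $\sum_{j\ge1}|b_j|\le\theta$, and

$$\big|\Psi\{\mu(a+\sigma t_1),\dots,\mu(a+\sigma t_m)\}\big|\le\gamma\quad\text{for }|a|\le A,\ \sigma\in\{\sigma',\sigma''\}. \tag{2}$$

Our basic choice is the normalized divided difference

$$\Psi(\mathbf z)=\sum_j\frac{\omega_j}{\omega_1}z_j,\qquad \omega_j=\prod_{k\ne j}(t_j-t_k)^{-1}. \tag{3}$$

We use it when the offsets $y_j=t_j-t_1$ lie in

$$\Omega=\Big\{(y_2,\dots,y_m)\in(0,\vartheta]^{m-1}:\ y_j\le\vartheta y_{j+1}\ (2\le j<m),\ \prod_{j=2}^m y_j\le c\gamma\Big\}, \tag{4}$$

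where $\vartheta$ and $c$ are small constants. Only the product of the offsets must be of order $\gamma$. This produces the logarithmic gain.

Given an accuracy $\varepsilon$, let $\gamma$ be a small multiple of $\varepsilon$. Take a minimal $\gamma$-net $\mathcal N\subset\mathcal F$ in the supremum norm. Compare each unordered pair $\eta',\eta''\in\mathcal N$ whose normalized versions $f,g$ satisfy $\|f-g\|\ge\varepsilon$. Put $\sigma'=\|\eta'\|$, $\sigma''=\|\eta''\|$, and $\delta=g-f$. Subscripts $ij$ denote evaluation at $\mathbf X_{ij}$.

Suppose that $\langle f,g\rangle\ge-1/2$. For clusters with a contrast $\Psi_i$ at $(f_{ij})_j$, set

$$Z_i=\operatorname{sign}(\delta_{i1}-\delta_{i2})\Psi_i(\mathbf Y_i),\qquad \Delta_i=\Big(c_3|\delta_{i1}-\delta_{i2}|-C_3\theta\sum_j|\delta_{ij}|-2C_3\gamma\Big)_+ .$$

For the other clusters set $Z_i=\Delta_i=0$. If $\langle f,g\rangle<-1/2$, use instead

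$$Z_i=\operatorname{sign}(g_{i1}-g_{i2})(Y_{i1}-Y_{i2}),\qquad \Delta_i=c_4I\{(f_{i1}-f_{i2})(g_{i1}-g_{i2})\le-1/2\}.$$

The constants are fixed in Lemma 2. The candidate $\eta''$ wins if

$$\sum_i\Delta_i(Z_i-C_3\gamma-\Delta_i/2)>0, \tag{5}$$

and $\eta'$ wins otherwise. Let $\hat f$ be the normalized version of a candidate that wins all its comparisons, or of any candidate if none does.

**Theorem 1.** Assume (C1)–(C3) with a distribution link and fixed $m\ge2$. Suppose that $\log d\le n^{1-a_0}$ for a fixed $a_0>0$, and put $N=n(\log n)^{m-2}$. Then

$$\rho_n^{\rm est}\asymp N^{-r/(3r+1)}+\Big(\frac{\log d}{N}\Big)^{1/3}.$$

The estimator $\hat f$ attains this rate. Thresholding its component norms selects $S(\eta)$ consistently if every nonzero component of $\bar\eta$ has norm at least a sufficiently large multiple of this rate.

The estimator uses $\mu$ only through bounds on its derivatives. Knowing that the link is exactly logistic therefore gives no improvement in rate.

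### 3.2 Model Selection

With $m\ge3$, the third observation supplies a measurement of the cluster's slope. This allows us to select components that are smaller than the estimation error. Put

$$\lambda=n^{-2r/(6r+1)},\qquad h=n^{-1/9},\qquad J=\lceil\lambda^{-1/r}\rceil .$$

Split the clusters into four nearly equal parts, and compute $f=\hat f$ from the first. Drop the cluster index and write $y_j=f(\mathbf X_j)-f(\mathbf X_1)$. Let $w$ be the weight (A.1) for three observations with offset set $[0,\lambda/h]\times[h,2h]$. Where $w>0$, define

$$G=(Y_3-Y_1)/y_3,\qquad R=Y_2-Y_1-y_2G.$$

For $S\supset S(f)$ with $|S|\le3s$, consider the centered additive splines in the covariates $S$, of degree $r$ on $J$ equal intervals. Let $\mathbf b$ be an orthonormal basis of those that are orthogonal to $f$, and put $\mathbf B=\mathbf b(\mathbf X_2)-\mathbf b(\mathbf X_1)$.

Let $\hat{\mathbf M}$ be the average of $wG\mathbf B\mathbf B^T$ over the second part. Let $\hat{\mathbf v}_1$ and $\hat{\mathbf v}_2$ be the averages of $wR\mathbf B$ over the last two parts. Define $T_l(S)$ as the inner product of the $l$th components of the two functions

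$$f+\mathbf b^T\hat{\mathbf M}^{-1}\hat{\mathbf v}_k,\qquad k=1,2,$$

with $T_l(S)=0$ if $\hat{\mathbf M}$ is singular. Select $l$ if there is a set $S'\ni l$ with $|S'|\le s$ such that

$$T_l\{S'\cup S''\cup S(f)\}>C_4\lambda^2\log n\quad\text{for every }S''\text{ with }|S''|\le s. \tag{6}$$

**Theorem 2.** Assume (C1)–(C3) with a distribution link, fixed $m$, and $d$ bounded by a fixed power of $n$.

(a) If $m=2$, then
$$c\,n^{-r/(3r+1)}(\log n)^{-4}\le\rho_n^{\rm sel}\le C\,n^{-r/(3r+1)} .$$

(b) If $m\ge3$, then
$$c\,\{n(\log n)^{m-2}\}^{-2r/(6r+1)}\le\rho_n^{\rm sel}\le C\,n^{-2r/(6r+1)}(\log n)^{1/2}.$$
Rule (6), with $C_4$ large, attains this upper bound.

A pair is informative only when its two predictor values are nearly tied. Uncertainty about the other components hides the location of these ties, which explains part (a).

### 3.3 The Role of the Link Function

Let $D\le\infty$ be the dimension of the span of the translates of $\mu'$. It is finite exactly when $\mu$ is an exponential polynomial, that is, a finite linear combination of terms $t^ke^{zt}$ with complex $z$. The identity and log links have $D=1$. The angular link $\mu(t)=(1+\sin t)/2$ has $D=2$. Distribution links have $D=\infty$.

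**Theorem 3.** Assume (C1)–(C3), with $m\ge2$ fixed and $d$ bounded by a fixed power of $n$.

(a) If $m\ge2D+2$, then $\rho_n^{\rm est}\asymp n^{-r/(2r+1)}$. If $\|\eta\|$ is supplied to the estimator, then $m\ge D+1$ suffices.

(b) If $m\le D$, then $\rho_n^{\rm est}\ge c\,n^{-r/\{(2+\beta)r+1\}}$ for some $\beta>0$, even if $\|\eta\|$ is supplied.

### 3.4 Growing Cluster Sizes

**Theorem 4.** Assume (C1) and (C2) with the logit link, $m=m_n\ge2$, and $d$ bounded by a fixed power of $n$.

(a) If $m=o(\log n)$, then $\rho_n^{\rm est}=n^{-r/(3r+1)+o(1)}$.

(b) If $m/\log n\to\infty$ and $m=n^{o(1)}$, then $\rho_n^{\rm est}=n^{-r/(2r+1)+o(1)}$.

## 4. DISCUSSION

When cluster effects may depend on the covariates, doing without a likelihood has a polynomial cost. With conditionally independent logistic responses, discordant pairs follow an ordinary logistic regression on $\eta(\mathbf X_1)-\eta(\mathbf X_2)$. With means alone and $r=2$, the estimation exponent is $2/7$ rather than the usual $2/5$. The selection exponent is $2/7$ for pairs and $4/13$ for larger fixed clusters.

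The results concern statistical limits. The initial estimator searches an exponentially large net and uses the constants of the model, and we report no numerical study. Theorem 2 leaves logarithmic gaps. Theorem 3 does not settle $D<m<2D+2$ when the scale is unknown, and Theorem 4 does not give the exponent when $m\asymp\log n$. Smoothness assumptions on the law of $U_i$ given $\mathbf X_i$ would define a smaller model, in which faster rates may be possible.

## APPENDIX: PROOFS OF THEOREMS

Constants $c,C$ depend only on the fixed quantities in the assumptions. They may depend on $m$ when $m$ is fixed. We write $f^{(l)}$ for a component of an additive function and $f_j=f(\mathbf X_j)$. Variances of functions refer to Lebesgue measure unless indicated, and $n$ is large throughout.

**Lemma 1.** There is a constant $y_0>0$ with the following property. Let $f=\bar\eta$ with $\eta\in\mathcal F$, let $k\ge2$, and let $\Omega\subset[0,y_0]^{k-1}$ have volume $p>0$. There is a probability density $w(\mathbf x_1,\dots,\mathbf x_k)$, involving only the covariates in $S(f)$, such that:

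(a) $w\le C^k/p$, and $w=0$ unless $(f(\mathbf x_j)-f(\mathbf x_1))_{j\ge2}\in\Omega$;

(b) each $\mathbf x_j$ has marginal density at most $C$;

(c) every bounded additive $\delta$ satisfies $\int\{\delta(\mathbf x_1)-\delta(\mathbf x_2)\}^2w\ge c\min_b\operatorname{Var}(\delta-bf)$;

(d) where $w>0$, the law of $f$ under Lebesgue measure dominates $c$ times Lebesgue measure on $[f(\mathbf x_1),f(\mathbf x_1)+y_0]$.

*Proof.* Label the two large components 1 and 2. Their ranges $I_1,I_2$ have length at least $8y_0:=\kappa/(sL)$. Because $f^{(l)}$ is Lipschitz, each Borel set $E\subset I_l$ has a preimage of measure at least $c|E|$. Hence there is a density $q_l\le C$ on $[0,1]$ under which $f^{(l)}$ is uniform on $I_l$. Put $q(\mathbf x)=\{q_1(x^{(1)})+q_2(x^{(2)})\}/2$. Under $q$, the function $f$ has a density $\bar q\le C$.

Let $\mathbf z$ denote the coordinates other than the first, and put $F=f-f^{(1)}$. Let $T$ and $T^+$ be the range of $f$ shortened at each end by $3y_0$ and $2y_0$, respectively. For $t\in T^+$ there is a $\mathbf z_0$ such that $t-F(\mathbf z_0)$ lies in $I_1$, at least $2y_0$ from its ends. The function $F$ is Lipschitz and involves at most $s$ coordinates. Thus $\{\mathbf z:t-F(\mathbf z)\in I_1\}$ has measure at least $c$, and $\bar q\ge c$ on $T^+$.

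Let $K_t$ be the conditional law of $q$ given $f=t$. Draw $t_1$ uniformly from $T$ and, independently, the offsets uniformly from $\Omega$. Then draw $\mathbf x_j\sim K_{t_j}$ independently. The resulting density is

$$w=\frac{I\{f(\mathbf x_1)\in T,\ \text{offsets}\in\Omega\}}{p|T|}\prod_{j=1}^k\frac{q(\mathbf x_j)}{\bar q\{f(\mathbf x_j)\}}. \tag{A.1}$$

Each $t_j$ lies in $T^+$ and has density at most $1/|T|$. This gives (a), (b), and (d).

By conditional independence, the integral in (c) is at least $cV$, where $V=\int_T\operatorname{Var}_{K_t}(\delta)\,dt$. Put $\varphi(t)=\int\delta\,dK_t$ and $e=\{\delta-\varphi(f)\}I(f\in T)$. Then $\int e^2q\le CV$.

Choose a smooth probability density $\chi$ supported in $I_1$, at least $3y_0$ from its ends, with $|\chi|+|\chi'|\le C$. Set

$$\Phi(v)=\int\varphi(u+v)\chi(u)\,du,\qquad b=-|I_1|\int\delta^{(1)}\chi'(f^{(1)})q_1 .$$

Integrate $e$ over $x^{(1)}$, first against $|I_1|\chi(f^{(1)})q_1$ and then against $|I_1|\chi'(f^{(1)})q_1$. On the support of either weight, $f\in T$. The results are

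$$e_0(\mathbf z)=\text{const}+(\delta-\delta^{(1)})-\Phi(F),\qquad e_1(\mathbf z)=\Phi'(F)-b,$$

and $\|e_0\|^2+\|e_1\|^2\le CV$ by the Cauchy–Schwarz inequality. The gradient of $\Phi(F)-bF$ is $e_1$ times the bounded gradient of $F$. The Poincaré inequality on the cube therefore gives

$$\operatorname{Var}(\delta-\delta^{(1)}-bF)\le CV.$$

Exchanging covariates 1 and 2 gives $\operatorname{Var}(\delta^{(1)}-b'f^{(1)})\le CV$ for some $b'$. The bounded linear functional that defines $b$ sends constants to 0 and $f^{(1)}$ to 1. Hence $(b-b')^2\le CV$, and $\operatorname{Var}(\delta-bf)\le CV$. ∎

**Lemma 2.** The constants in Section 3.1 can be chosen so that the following hold for small $\varepsilon$.

(a) If $E\Delta^2\ge p\varepsilon^2$ in every comparison, then
$$P(\|\hat f-\bar\eta\|>2\varepsilon)\le\exp\{C(\varepsilon^{-1/r}+\log d)-cnp\varepsilon^2\}.$$

(b) If $\langle f,g\rangle<-1/2$, then $E\Delta^2\ge c$. Otherwise, suppose that $m$ is fixed, $\theta$ is a small constant, and contrasts are available on an offset set of volume $p$ in $[0,y_0]^{m-1}$. Then $E\Delta^2\ge cp\varepsilon^2$.

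*Proof.* First let $\langle f,g\rangle\ge-1/2$. If $\|\eta-\eta'\|_\infty\le\gamma$, then (2) gives $E(Z\mid\mathbf X)\le C_3\gamma$.

Suppose instead that $\|\eta-\eta''\|_\infty\le\gamma$. Put $F(t,u)=\mu\{a+\sigma''(t+u)\}-\mu(a+\sigma''t)$. By (2), the mean of $\Psi(\mathbf Y)$ given $\mathbf X$ and $U=a$ is

$$F(f_1,\delta_1)-F(f_2,\delta_2)+\sum_{j\ge1}b_jF(f_j,\delta_j)+O(\gamma).$$

Replacing $F(f_2,\delta_2)$ by $F(f_1,\delta_2)$ costs at most $C\theta|\delta_2|$. The difference $F(f_1,\delta_1)-F(f_1,\delta_2)$ has the sign of $\delta_1-\delta_2$ and modulus at least $c_3|\delta_1-\delta_2|$. Indeed, the two remaining arguments of $\mu$ are within $C\theta$ of the interval in (C3). Hence $E(Z\mid\mathbf X)\ge C_3\gamma+\Delta$ wherever $\Delta>0$. When $\langle f,g\rangle<-1/2$, both inequalities hold on $\{\Delta>0\}$ by monotonicity of $\mu$, provided that $c_4$ is small.

Given $\mathbf X$, the variable $Z$ ranges over an interval of length at most 3. By Hoeffding's inequality and the boundedness of $\Delta$, either error probability of (5) is at most

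$$E\exp\Big(-c\sum_i\Delta_i^2\Big)\le\exp(-c'nE\Delta^2).$$

Also $\log|\mathcal N|\le C(\varepsilon^{-1/r}+\log d)$. A net point nearest to $\eta$ thus wins all its comparisons with the stated probability. Any other undefeated candidate is within normalized distance $\varepsilon$ of it. This proves (a).

If $\langle f,g\rangle<-1/2$, the bounded function $(f_1-f_2)(g_1-g_2)$ has Lebesgue integral below $-1$. It is therefore at most $-1/2$ on a set of measure at least $c$, and (C1) gives $E\Delta^2\ge c$.

Otherwise $\min_b\operatorname{Var}(\delta-bf)=1-\langle f,g\rangle^2\ge\|\delta\|^2/4$. Lemma 1 yields

$$\|\Delta\|_{L_2(w)}\ge c\|\delta\|-C\theta m\|\delta\|-C\gamma\ge c'\varepsilon. \tag{A.2}$$

By (C1) and Lemma 1(a), $E\Delta^2\ge cp\int\Delta^2w$. ∎

We next describe which response distributions are compatible with given predictor values $\mathbf t\in[-sL,sL]^m$. Let $\pi_0$ be the uniform law on $[-A,A]$. Let $P_{\mathbf t}(\cdot\mid a)$ be the product Bernoulli law with means $\mu(a+t_j)$. Each of its atoms is at least $c_*^m$ for a constant $c_*\in(0,1)$. Put

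$$Q_{\mathbf t}=\int P_{\mathbf t}(\cdot\mid a)\,d\pi_0(a),\qquad H(t)=\int\mu(a+t)\,d\pi_0(a),\qquad \tau(\mathbf t)=\min_j\prod_{k\ne j}|t_j-t_k|.$$

Call a law on $\{0,1\}^m$ *attainable at $\mathbf t$* if it is the law of $\mathbf Y$ for some pair $(\mathbf Y,U)$ with $|U|\le A$ and $E(Y_j\mid U)=\mu(U+t_j)$.

If $1,\mu(\cdot+t_1),\dots,\mu(\cdot+t_m)$ are linearly independent, let $\phi_j$ be the element of their span satisfying

$$\int\phi_j\,d\pi_0=0,\qquad \int\phi_j\,\mu(\cdot+t_k)\,d\pi_0=I(j=k).$$

Set $\Lambda(\mathbf t)=\max_j\sup_{|a|\le A}|\phi_j(a)|$, which is at least 1. In the dependent case set $\Lambda(\mathbf t)=\infty$.

**Lemma 3.** (a) Suppose that $\Lambda(\mathbf t)<\infty$. Let $Q$ have means $H(t_j)+z_j$, and put $\phi=\sum_jz_j\phi_j$. If $\|\phi\|_\infty$ and $\max_{\mathbf y}|Q(\mathbf y)-Q_{\mathbf t}(\mathbf y)|$ are at most $c_*^m/2$, then $Q$ is attainable at $\mathbf t$. In particular, there is $c_0>0$, free of $m$, such that $Q_{\mathbf t'}$ is attainable at $\mathbf t$ whenever $|\mathbf t-\mathbf t'|_\infty\Lambda(\mathbf t)\le c_0^m$.

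(b) For a distribution link, fixed $m$, and distinct $t_j$,
$$\|\phi\|_\infty\le C\max_k\big|z[t_1,\dots,t_k]\big|,$$
where brackets denote divided differences of the values $z_j$. Consequently $\Lambda\le C/\tau$.

(c) For the logit link, $\Lambda\le C^m/\tau$ with $C$ free of $m$.

*Proof.* (a) Give $U$ the law $\pi=(1+\phi)\pi_0$, and put $Q'=\int P_{\mathbf t}\,d\pi$. The signed measure $Q-Q'$ has total mass zero and zero means, and its atoms have modulus at most $c_*^m$. Thus $P_{\mathbf t}(\cdot\mid a)+Q-Q'$ is a probability law with means $\mu(a+t_j)$. Its mixture over $\pi$ is $Q$. For $Q=Q_{\mathbf t'}$, both quantities in the hypothesis are at most $Cm|\mathbf t-\mathbf t'|_\infty\Lambda(\mathbf t)$.

(b) Suppose that a finite sum $\sum c_{jk}\mu^{(k)}(a+t_j)$, with distinct $t_j$, is constant on $[-A,A]$. By analyticity it is constant on $\mathbb R$. Differentiating and taking Fourier transforms of tempered distributions gives

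$$\widehat{\mu'}(\xi)\sum c_{jk}(\mathrm i\xi)^ke^{\mathrm i\xi t_j}=0 .$$

The first factor is nonzero near 0, so all $c_{jk}$ vanish.

It follows that 1 and the divided differences $e_k(a)=\mu[a+t_1,\dots,a+t_k]$, $k\le m$, are linearly independent for every $\mathbf t$, including vectors with repeated entries. Their Gram matrix is continuous in $\mathbf t$. By compactness, the dual basis functions $e_k^*$ are uniformly bounded. The claim follows from $\phi=\sum_kz[t_1,\dots,t_k]e_k^*$.

(c) With $x=e^a$, any function $F=b_0+\sum_j b_j\mu(a+t_j)$ equals $P(x)/\prod_j(x+e^{-t_j})$ for a polynomial $P$ of degree at most $m$. Expansion in Legendre polynomials bounds $P$ on any fixed bounded interval by $C^m$ times its $L_2[e^{-A},e^A]$ norm. Evaluating $F$ and its residues gives

$$\|F\|_\infty\le C^m\|F\|_{L_2(\pi_0)},\qquad |b_j|\le C^m\|F\|_{L_2(\pi_0)}/\tau .$$

For $F=\phi_j$ we have $b_j=\|\phi_j\|^2_{L_2(\pi_0)}$, and (c) follows. ∎

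*Remark.* The function $x\mapsto H\{x/(1+u)\}-H(x)$ has divided differences $O(u)$. For a distribution link, fixed $m$, and small $u$, parts (a) and (b) show that $Q_{\mathbf t}$ is attainable at $(1+u)\mathbf t$. Thus $\eta$ and $(1+u)\eta$ can generate the same data.

All lower bounds perturb $\eta_0(\mathbf x)=4\kappa(x^{(1)}+x^{(2)}-1)$. Write $\mathbf t^0=(\eta_0(\mathbf X_j))_j$. Fix a smooth $\psi\ne0$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. For $\mathbf v\in\{-1,1\}^J$, put

$$V_{\mathbf v}(\mathbf x)=\sum_{k=1}^Jv_k\psi(Jx^{(3)}-k+1).$$

**Lemma 4.** Let $\varepsilon$ be small. Suppose that $P\{\varepsilon\Lambda(\mathbf t)>c_0^m\}\le p$ whenever the $t_j$ are iid on $[-sL,sL]$ with density at most $1/(4\kappa)$. If $nmp\varepsilon^2\le c(\varepsilon^{-1/r}+\log d)$, then $\rho_n^{\rm est}\ge c\varepsilon$, even if $\|\eta\|$ is supplied.

*Proof.* If $\log d\le\varepsilon^{-1/r}$, take $J=\lfloor c\varepsilon^{-1/r}\rfloor$ and the predictors $\eta_0+\varepsilon V_{\mathbf v}$. By the Varshamov–Gilbert bound, there are $e^{cJ}$ sign vectors at mutual Hamming distance at least $J/8$. If $\log d>\varepsilon^{-1/r}$, take $\eta_0+\varepsilon\psi(x^{(l)})$ for $3\le l\le d$. In either family the predictors belong to $\mathcal F$, have equal norms, and have normalized separation at least $c\varepsilon$.

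For each predictor, let $\mathbf Y$ given $\mathbf X$ have law $Q_{\mathbf t^0}$ when $\varepsilon\Lambda(\mathbf t)\le c_0^m$, and law $Q_{\mathbf t}$ otherwise. Lemma 3(a) shows that (1) holds. By convexity, the Kullback–Leibler divergence of $Q_{\mathbf t}$ from $Q_{\mathbf t^0}$ is at most $Cm\varepsilon^2$. Each sample law therefore has divergence at most $Cnmp\varepsilon^2$ from a common reference law. Fano's inequality completes the proof (Tsybakov 2009, chap. 2). ∎

### Proof of Theorem 1

On the set (4),

$$\frac{\omega_2}{\omega_1}=-\prod_{k\ge3}\frac{y_k}{y_k-y_2}=-1+O(\vartheta),\qquad \Big|\frac{\omega_j}{\omega_1}\Big|\le2^m\,\frac{y_2\cdots y_j}{y_j^{\,j-1}}\le2^m\vartheta\quad(j\ge3).$$

Divided differences of $t\mapsto\mu(a+\sigma t)$ are bounded. The left side of (2) is therefore at most $C\prod_jy_j\le\gamma$. Thus (3) is a $(C\vartheta,\gamma)$-contrast.

To bound the volume of $\Omega$, restrict $y_3,\dots,y_m$ to $[\gamma^{1/m},\vartheta]$, subject to their ratio constraints. For small $\gamma$, every positive $y_2\le c\gamma/(y_3\cdots y_m)$ is then allowed, because it is at most $c\gamma^{2/m}$. Integration in logarithmic coordinates gives

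$$|\Omega|\ge c\gamma\{\log(1/\gamma)\}^{m-2}.$$

Take $\varepsilon$ to be a large multiple of the stated rate. Then $\log(1/\varepsilon)\asymp\log n$, and $N\varepsilon^3$ exceeds a large multiple of $\varepsilon^{-1/r}+\log d$. Lemma 2 gives the upper bound. Additive components are orthogonal, so thresholding at $2\varepsilon$ is correct whenever all nonzero components have norm above $4\varepsilon$.

For iid $t_j$ with bounded density and support, conditioning on each $t_j$ in turn gives

$$P\{\tau(\mathbf t)\le u\}\le Cu\{\log(1/u)\}^{m-2},\qquad 0<u\le1/2. \tag{A.3}$$

Apply Lemmas 3(b) and 4, with $\varepsilon$ a small multiple of the stated rate, to obtain the lower bound. ∎

### Proof of Theorem 2

The upper bound in (a) follows from Theorem 1. We prove the other three bounds.

*Upper bound in (b).* Condition on the initial estimator $f$, and put $\delta=\bar\eta-f$. With probability tending to 1, $\|\delta\|\le Cn^{-r/(3r+1)}$. The components of $\delta$ have bounded $r$th derivatives, so the Gagliardo–Nirenberg inequality gives

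$$\|\delta\|_\infty\le C\|\delta\|^{2r/(2r+1)}\le Cn^{-8/35}\le h^2 .$$

We also have $h^3\le\lambda\le h^2$, $n\lambda^3\asymp J^{1/2}$, and $J^{1/4}\le Cn^{1/26}$.

The function $t\mapsto E\{\mu(U+\|\eta\|t)\mid\mathbf X\}$ has derivative in $[c,C]$ and bounded second derivative on the range of $\bar\eta$. Let $s_j$ be its chord slope between $\bar\eta_1$ and $\bar\eta_j$. Where $w>0$,

$$E(G\mid\mathbf X)=s_3\{1+(\delta_3-\delta_1)/y_3\}=s_2+O(h),$$

$$E(Y_2-Y_1\mid\mathbf X)=s_2(y_2+\delta_2-\delta_1).$$

Consequently $c\le E(G\mid\mathbf X)\le C$, and

$$E\{R-G(\delta_2-\delta_1)\mid\mathbf X\}=O\{h(\lambda/h+h^2)\}=O(\lambda). \tag{A.4}$$

Fix $S\supset S(\eta)\cup S(f)$ with $|S|\le3s$. Since $\langle\delta,f\rangle=-\|\delta\|^2/2=O(\lambda)$, spline approximation of $\delta$ and $f$ gives a vector $\boldsymbol\beta$ with $\|\delta-\mathbf b^T\boldsymbol\beta\|\le C\lambda$ and $|\boldsymbol\beta|\le Ch^2$. By Lemma 1 and (C1), the eigenvalues of $\mathbf M=E(wG\mathbf B\mathbf B^T)$ lie in $[c,C]$. Equation (A.4) gives

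$$|E(wR\mathbf B)-\mathbf M\boldsymbol\beta|\le C\lambda .$$

We have $w\le C/\lambda$, $|G|\le1/h$, $|R|\le2$, and $|\mathbf B|^2\le CJ$. The summands of $\hat{\mathbf M}$ thus have norm at most $CJ/(\lambda h)$, and their second moment has norm at most $CJ/(\lambda h^2)$. The matrix Bernstein inequality (Tropp 2012) yields

$$\|\hat{\mathbf M}-\mathbf M\|\le C\Big(\frac{J\log n}{n\lambda h^2}\Big)^{1/2}\le C\lambda h^{-1}J^{1/4}(\log n)^{1/2}.$$

This and the following bounds fail with probability at most any prescribed negative power of $n$. The right side is $o(1)$, and its product with $|\boldsymbol\beta|$ is $o(\lambda)$.

Conditionally on $\hat{\mathbf M}$, the two estimates of component $l$ are therefore $a_l+\xi_{l1}$ and $a_l+\xi_{l2}$. Here $\|a_l-\bar\eta^{(l)}\|\le C\lambda$, and the $\xi_{lk}$ are independent and centered.

For any fixed unit function $u$, Bernstein's inequality gives $|\langle u,\xi_{lk}\rangle|\le C\{\log n/(n\lambda)\}^{1/2}$, because $J\log n=o(n\lambda)$. Apply this first to a basis, and then conditionally in the direction of $\xi_{l1}$. We obtain

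$$|\langle\xi_{l1},\xi_{l2}\rangle|\le CJ^{1/2}\log n/(n\lambda)\le C\lambda^2\log n .$$

It follows that

$$\big|T_l(S)-\|a_l\|^2\big|\le\tfrac12\|a_l\|^2+C\lambda^2\log n .$$

A union bound makes this simultaneous over the polynomially many pairs $(S,l)$. If $l$ is redundant, the choice $S''=S(\eta)$ violates (6) for every $S'$. If $\|\bar\eta^{(l)}\|$ exceeds a large multiple of $\lambda(\log n)^{1/2}$, the choice $S'=S(\eta)$ satisfies (6).

*Lower bound in (b).* Take $\varepsilon=cN^{-2r/(6r+1)}$ and $J=\lfloor c'\varepsilon^{-1/r}\rfloor$. Under the null, use $\eta_0$ with response law $Q_{\mathbf t^0}$. Under the alternative, use $\eta_0+\varepsilon V_{\mathbf v}$ with uniform random signs.

Let $\mathcal B=\{\tau(\mathbf t^0)\le C\varepsilon\}$ with $C$ large, and put $p=P(\mathcal B)$. Every gap between entries of $\mathbf t^0$ is at least $c\tau(\mathbf t^0)$. Hence $\tau(\mathbf t)\ge c\tau(\mathbf t^0)$ off $\mathcal B$. By Lemma 3, the alternative may use $Q_{\mathbf t^0}$ off $\mathcal B$ and $Q_{\mathbf t}$ on $\mathcal B$.

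The likelihood ratio for one cluster is

$$L_{\mathbf v}=1+I_{\mathcal B}\Big\{\varepsilon\sum_jV_{\mathbf v}(\mathbf X_j)\,\partial_{t_j}\log Q_{\mathbf t^0}(\mathbf Y)+O(\varepsilon^2)\Big\}.$$

Under the null, the $V_{\mathbf v}(\mathbf X_j)$ are centered, mutually independent, and independent of $(\mathbf t^0,\mathbf Y)$. Thus

$$E(L_{\mathbf v}L_{\mathbf v'})=1+a\varepsilon^2\mathbf v^T\mathbf v'/J+O(p\varepsilon^3),\qquad 0\le a\le Cp.$$

By (A.3), the chi-squared divergence of the mixture from the null is at most

$$\exp\{CN^2\varepsilon^6/J+CN\varepsilon^4\}-1.$$

This is small when $c$ is small. Covariate 3 therefore cannot be classified with both error probabilities at most $1/4$.

*Lower bound in (a).* Here we also randomize a nuisance component.

**Step 1: The hypotheses.** Put $\ell=\log n$, $J=\lceil n^{1/(3r+1)}\rceil$, $\varepsilon=J^{-r}\ell^{-2}$, and $p=\varepsilon\ell^2$. Then $np\varepsilon^2\le J\ell^{-4}$.

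Let $B_k$ be the cardinal B-splines of degree $r+1$ and mesh $1/J$ that meet $[0,1]$. Let $W_{\mathbf u}$ be the centered version of $\varepsilon\sum_ku_kB_k(x^{(2)})$. Draw $\mathbf u$ from the standard normal law conditioned on $|\mathbf u|_\infty\le\ell$, an event of probability $1-o(1)$. Draw $\mathbf v$ uniformly and independently. The null and alternative predictors are

$$\eta_0+W_{\mathbf u}\qquad\text{and}\qquad\eta_0+W_{\mathbf u}+\varepsilon\ell^{-2}V_{\mathbf v}.$$

Both belong to $\mathcal F$. Under the alternative, the third component has norm of order $n^{-r/(3r+1)}\ell^{-4}$.

Write $\nabla f=f(\mathbf X_1)-f(\mathbf X_2)$, and let $\mathcal B=\{|\nabla\eta_0|\le p\}$. Given all covariates except the first, $\mathcal B$ has probability at most $Cp$.

Fix a Lipschitz, $2\pi$-periodic function $\Gamma$ with mean zero, $|\Gamma|\le1$, and $\Gamma=1$ on $[-1,1]$. Put $z_{\mathbf u}=\nabla(\eta_0+W_{\mathbf u})$ and $\Gamma_{\mathbf u}=\Gamma(\ell z_{\mathbf u}/\varepsilon)$. Define

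$$\zeta=z_{\mathbf u}\ \text{ under the null},\qquad \zeta=z_{\mathbf u}+\varepsilon\ell^{-2}\Gamma_{\mathbf u}\nabla V_{\mathbf v}\ \text{ under the alternative}.$$

Considering $|z_{\mathbf u}|\le\varepsilon/\ell$ and its complement separately shows that, under either hypothesis,

$$\zeta=\{1+O(1/\ell)\}(t_1-t_2), \tag{A.5}$$

where $t_1,t_2$ are the actual predictor values.

**Step 2: The responses.** Off $\mathcal B$, use the law $Q_{\mathbf t^0}$. It is attainable by Lemma 3, because $|\mathbf t-\mathbf t^0|_\infty\le C\varepsilon\ell=o(|t_1-t_2|)$.

On $\mathcal B$, let $\varsigma$ be the sign of a $N(b\zeta,1)$ variable, where $b$ is a large constant. Draw $\mathbf Y$ from

$$Q_{(t_1^0,t_1^0)}+\varsigma\,b^{-1}(\pi/8)^{1/2}H'(t_1^0)\,\{\delta_{(1,0)}-\delta_{(0,1)}\},$$

where $\delta_{\mathbf y}$ is a point mass. After averaging over $\varsigma$, this law differs from $Q_{\mathbf t}$ by $o(1)$. The difference of its two means is $H'(t_1^0)\zeta\{1+o(1)\}$. By (A.5), this equals $H(t_1)-H(t_2)+o(|t_1-t_2|)$, uniformly. Parts (a) and (b) of Lemma 3 show that the law is attainable.

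Under both hypotheses, the responses are thus generated by the same randomization from the covariates and the Gaussian vector

$$\mathbf Z=\mathbf A\mathbf u+\mathbf g+\boldsymbol\xi,\qquad\boldsymbol\xi\sim N(0,\mathbf I_n).$$

Row $i$ of $\mathbf A$ is $(b\varepsilon I_{\mathcal B}\nabla B_k)_k$, evaluated at cluster $i$. Under the null $\mathbf g=0$. Under the alternative, $\mathbf g=\mathbf g(\mathbf u,\mathbf v)$ has entries $b\varepsilon\ell^{-2}I_{\mathcal B}\Gamma_{\mathbf u}\nabla V_{\mathbf v}$. It suffices to compare the two mixture laws of $\mathbf Z$ given the covariates.

**Step 3: The design.** Each row of $\mathbf A$ has $O(1)$ nonzero entries. With probability tending to 1, each column has $O(np/J)$ nonzero entries. Hence $\|\mathbf A\|^2\le Cnp\varepsilon^2/J\le1$.

Each coordinate of $\mathbf A^T\mathbf g$ is a centered sum of independent terms bounded by $C\varepsilon^2$, with total variance at most $C\varepsilon^2$. For $\mathbf g'=\mathbf g(\mathbf u',\mathbf v')$, the sum $\mathbf g^T\mathbf g'$ has terms bounded by $C\varepsilon^2$ and variance at most $C\varepsilon^2J$.

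These sums are Lipschitz in $\mathbf u,\mathbf u'$, with constants polynomial in $n$. Apply Bernstein's inequality on a net of logarithmic size $CJ\ell$. With probability tending to 1, uniformly over the support of the prior,

$$|\mathbf A^T\mathbf g|+|\mathbf g^T\mathbf g'-E\mathbf g^T\mathbf g'|\le C\varepsilon J\ell^{1/2}=o(J^{-1/2}\ell^{-1}). \tag{A.6}$$

The last equality uses $r\ge2$. Fix covariates with these properties. Because the third covariate is independent of the others,

$$E\mathbf g^T\mathbf g'=a_nF(\mathbf u,\mathbf u')\,\mathbf v^T\mathbf v',\qquad F(\mathbf u,\mathbf u')=p^{-1}E(I_{\mathcal B}\Gamma_{\mathbf u}\Gamma_{\mathbf u'}),\qquad 0\le a_n\le C\ell^{-8}.$$

**Step 4: The divergence.** Removing the truncation from the null prior changes the null law by $o(1)$ in total variation. That law then becomes $N(0,\mathbf I+\mathbf A\mathbf A^T)$, with density $p_0$, say. Let $p_{\boldsymbol\nu}$ be the $N(\boldsymbol\nu,\mathbf I)$ density. Completing the square gives

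$$\int\frac{p_{\boldsymbol\nu}p_{\boldsymbol\nu'}}{p_0}=C_{\mathbf A}\exp\Big\{\boldsymbol\nu^T\boldsymbol\nu'-\tfrac12(\boldsymbol\nu+\boldsymbol\nu')^T\mathbf A(\mathbf I+2\mathbf A^T\mathbf A)^{-1}\mathbf A^T(\boldsymbol\nu+\boldsymbol\nu')\Big\}.$$

Substitute $\boldsymbol\nu=\mathbf A\mathbf u+\mathbf g$ and $\boldsymbol\nu'=\mathbf A\mathbf u'+\mathbf g'$. We have $|\mathbf u|,|\mathbf u'|\le CJ^{1/2}\ell$. By (A.6), the exponent equals its value at $\mathbf g=\mathbf g'=0$, plus $E\mathbf g^T\mathbf g'+o(1)$.

The integral at $\mathbf g=\mathbf g'=0$, multiplied by the two untruncated prior densities, is a probability density for $(\mathbf u,\mathbf u')$. It describes two independent posterior draws given a null observation $\mathbf Z$. Write $\tilde E$ for expectation under this law. The truncated prior density is at most $1+o(1)$ times the untruncated one. Averaging over the signs therefore gives

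$$1+\chi^2\le\{1+o(1)\}\,\tilde E\exp(a_n^2JF^2/2). \tag{A.7}$$

The posterior covariance $(\mathbf I+\mathbf A^T\mathbf A)^{-1}$ is at least $\mathbf I/2$. We may thus write $\mathbf u=\mathbf u^\circ+\mathbf e/\sqrt2$, with $\mathbf e$ standard normal and independent of $(\mathbf u^\circ,\mathbf u')$. Condition on $(\mathbf u^\circ,\mathbf u')$.

Changing one coordinate of $\mathbf e$ changes $F$ by at most $C/J$, because each $B_k$ has support of length $O(1/J)$. If $|X_1^{(2)}-X_2^{(2)}|>C/J$, then $\sum_k(\nabla B_k)^2\ge c$. The argument of $\Gamma_{\mathbf u}$ is then normal with variance at least $c\ell^2$. Since $\Gamma$ has mean zero, its Fourier series gives $|E_{\mathbf e}\Gamma_{\mathbf u}|\le Ce^{-c\ell^2}$. The remaining covariate values contribute $O(1/J)$ to $F$, so $|E_{\mathbf e}F|\le C/J$.

The bounded-differences inequality now shows that $J^{1/2}F$ has uniformly sub-Gaussian tails. Since $a_n\to0$, the right side of (A.7) tends to 1. The two mixtures are asymptotically indistinguishable, although their sets of relevant covariates differ. ∎

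### Proof of Theorem 3

(a) A finite-dimensional translation-invariant space of smooth functions is closed under differentiation. Thus $P(d/dt)\mu'=0$ for a monic polynomial $P$ of degree $D$.

All functions $t\mapsto\mu(a+\sigma t)$ with $\sigma\in\{\sigma',\sigma''\}$ therefore solve one constant-coefficient linear equation of order $k=2D+1$. If $\|\eta\|=\sigma$ is supplied, take the net among predictors of that norm. The functions then solve one equation of order $k=D$ whose right side is a constant free of $a$. In both cases the coefficients of the monic equation range over a compact set.

On a sufficiently short interval, a homogeneous solution with $k$ distinct zeros vanishes identically. Indeed, Rolle's theorem gives a zero of each derivative of order below $k$. The largest of their supremum norms is then at most $C$ times the interval length times itself. Interpolation by solutions at $k$ distinct nearby nodes is consequently unique, and it depends continuously on the nodes and coefficients.

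Use $k+1$ observations. Place $y_3,\dots,y_{k+1}$ in fixed disjoint compact intervals of small positive numbers. Express the value of a solution at $t_1$ as an affine function of its values at $t_2,\dots,t_{k+1}$. As $y_2\to0$, the coefficients converge uniformly to those of evaluation at $t_2$. We obtain $(\theta,0)$-contrasts on an offset set of volume at least $c$.

Lemma 2 gives the upper bound, and Lemma 4 with $p=1$ gives the lower bound.

(b) Some $m$ translates of $\mu'$ are linearly independent, and by analyticity they remain so on $[-A,A]$. The Gram determinant $\mathcal G(\mathbf t)$ of $1,\mu(\cdot+t_1),\dots,\mu(\cdot+t_m)$ is therefore a real analytic function that is not identically zero. Cramer's rule gives $\Lambda\le C/\mathcal G$.

At each point, some directional derivative of $\mathcal G$ of finite order is nonzero. A function of one variable whose $k$th derivative is bounded away from zero has modulus at most $u$ on a set of length $O(u^{1/k})$. By compactness and Fubini's theorem, $\{\mathbf t\in[-sL,sL]^m:\mathcal G(\mathbf t)\le u\}$ has volume at most $Cu^\beta$ for some $\beta>0$. Apply Lemma 4 with $p=C\varepsilon^\beta$. ∎

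### Proof of Theorem 4

(a) For the upper bound, use two observations per cluster and apply Theorem 1.

For the lower bound, fix $\beta\in(0,1)$. For iid $t_j$ with bounded density and support, $E\tau^{-\beta}\le mC_\beta^m$. Lemma 3(c) and Markov's inequality give

$$P(\varepsilon\Lambda>c_0^m)\le(C'_\beta)^m\varepsilon^\beta=n^{o(1)}\varepsilon^\beta .$$

Lemma 4 yields $\rho_n^{\rm est}\ge n^{-r/\{(2+\beta)r+1\}-o(1)}$. Now let $\beta\uparrow1$.

(b) Lemma 4 with $p=1$ gives the lower bound $c(nm)^{-r/(2r+1)}$.

For the upper bound, fix $\alpha\in(0,1)$. The logistic function is bounded and analytic in a strip about the real axis. The $k$th derivative of $t\mapsto\mu(a+\sigma t)$ is thus bounded by $k!\,C_1^k$. Choose a constant $y\le y_0$ so small that $C_1y<1$ and

$$k=\Big\lceil\frac{\log n}{\log\{1/(C_1y)\}}\Big\rceil\quad\text{satisfies}\quad100^k\le100\,n^{\alpha/2}.$$

Take the density $w$ of Lemma 1 for two observations, with $\Omega=[0,n^{-\alpha}]$. Given $\mathbf X_1,\mathbf X_2$ with $w>0$, divide $[f_1,f_1+y]$ into $4k$ equal cells. While fewer than $k$ of the even-numbered cells are occupied, each further $f_j$ enters a new one with conditional probability at least $cy$. This follows from (C1) and Lemma 1(d).

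By Markov's inequality, $m'=\lceil C_\alpha\log n\rceil$ observations occupy $k$ even-numbered cells with conditional probability at least $1/2$. Eventually $m\ge m'$, and we discard the other observations.

On that event, choose one node from each of $k$ such cells. The nodes are at least $y/(4k)$ apart. On $[f_1,f_1+y]$, their Lagrange polynomials $L_j$ satisfy

$$\sum_{j=1}^k|L_j'|\le\sum_{j=1}^k\frac{k\,y^{k-2}}{\{y/(4k)\}^{k-1}(j-1)!\,(k-j)!}\le\frac{100^k}{y}.$$

The interpolation error for $\mu(a+\sigma t)$ is at most $(C_1y)^k\le1/n$. Subtract the interpolated difference between $f_1$ and $f_2$ from $z_1-z_2$. For large $n$, this gives a $(\theta,2/n)$-contrast with $\theta=n^{-\alpha/3}$.

Repeat (A.2), drawing the first two observations from $w$ and the others from their conditional laws. The contrast is available with conditional probability at least $1/2$. Each $\delta_j$ has $L_2$ norm at most $C\|\delta\|$, and $\theta m'\to0$. Hence $E\Delta^2\ge cn^{-\alpha}\varepsilon^2$ whenever $\gamma\ge2/n$.

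The constants in Lemma 2(a) do not depend on $m$. That lemma gives $\rho_n^{\rm est}\le C_\alpha n^{-(1-\alpha)r/(2r+1)}$. Letting $\alpha\downarrow0$ completes the proof. ∎
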